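\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\PP}{\mathcal{P}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\tr}{tr}

\title{The eigenvalue decay profile of analytic kernel matrices\\ and its estimation from a subsample of fixed size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Whether a kernel matrix admits a good low-rank approximation depends on its small eigenvalues, about which additive error bounds say little. We determine the exact exponential size of all but a vanishing fraction of the eigenvalues of Gaussian, Cauchy, inverse multiquadric and similar kernel matrices. The $n$ data points are independent, with an arbitrary density in any fixed dimension, and the length scale need only be large compared with their spacing. There are three regimes. In the two outer ones the decay profile has a closed form, and in the critical one it comes from a variational problem. The profile cannot in general be read off from the decay rate of the associated integral operator. It can, however, be read off from a single rescaled $k\times k$ kernel matrix, with $k$ independent of $n$, by raising the eigenvalues of that matrix to an explicit power. The main tool is a nonasymptotic deterministic equivalent for regularized log-determinants, valid for every analytic positive-definite kernel.
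\end{abstract}

\section{Introduction}

\subsection*{Background}
Let $A$ be the matrix obtained by evaluating a positive-definite kernel of length scale $\ell$ at all pairs of $n$ independent points in $\R^D$. Before computing with $A$, one would like to know its numerical rank at each tolerance. Lepilov \cite{lepilov} asked for estimates of all the eigenvalue quantiles of $A$ that avoid forming the matrix, and proposed to obtain them from small matrices built on rescaled subsamples. That proposal is designed for uniformly distributed points and very narrow kernels, for which $A$ has high numerical rank. An experiment in the same paper shows it failing for the kernel $e^{-10(x-y)^2}$. General distributions, and the problem of deciding beforehand whether the numerical rank is high, are left open there.

When $n\ell^D$ stays bounded, each point interacts appreciably with only a few others, and the spectrum can be studied by local methods \cite{bordenave}. We are concerned with the whole remaining range, $n\ell^D\to\infty$, where low-rank approximation becomes possible. For an analytic kernel, a typical eigenvalue is then exponentially small. Moments do not resolve such eigenvalues. Neither do sampling algorithms with additive error $\epsilon n$ or $\epsilon\|A\|_F$ \cite{bhattacharjee,menand}. Comparison with the integral operator \cite{kolgine,braun} describes the leading eigenvalues, and we will see that it can give the wrong exponent at indices proportional to $n$.

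Approximation theory gets closer. Widom \cite{widom} found the logarithmic asymptotics for integral operators on an interval. For a fixed smooth radial kernel on a bounded domain, Belkin \cite{belkin} bounded the $j$th eigenvalue of $A$ by $Cn\exp(-cj^{1/D})$, whatever the points. Lower bounds follow from separation distances \cite{wendland}, and the order of growth of the largest log-determinant over all designs is studied in \cite{janz}. These results leave the exponent for $A$ undetermined by at least a constant factor. Exact asymptotics are known in the flat limit, where the points are fixed and $\ell\to\infty$ \cite{barthelme}. In one variable, the effect of a limited density of nodes on polynomial extremal problems is described by Rakhmanov's constrained equilibrium problem \cite{rakhmanov}. That theory rests on factoring polynomials, which is not available in several variables.

\subsection*{Our contribution}
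We prove that the logarithms of the eigenvalue quantiles of $A$, divided by an explicit scale, converge to a continuous deterministic profile (Theorem~\ref{thm:main}). This holds for every density and every dimension, throughout the range $n\ell^D\to\infty$. The profile depends on the kernel only through the tail exponent of its Fourier transform, and on $n$ and $\ell$ only through a single parameter $\theta$. To our knowledge, the exact exponent was not previously known in this setting.

A subsample with the same value of $\theta$ therefore has the same profile. This gives the logarithms of all eigenvalues, apart from a small fraction at each end, to small relative error and at a cost independent of $n$ (Corollary~\ref{cor:subsample}). For a fixed Cauchy kernel the rule is to take a $k\times k$ principal submatrix and raise its eigenvalues to the power $(n/k)^{1/D}$. The idea of using a rescaled subsample is from \cite{lepilov}, but the scaling here is different, and we use none of the results of that paper.

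The central difficulty is that the expectation of a kernel determinant can be dominated by atypical configurations of points. We overcome this by showing that independent points are almost locally optimal: moving all of them a short distance, in the most favorable way, barely increases the log-determinant. Together with an inequality for stable polynomials, this gives a deterministic equivalent for every analytic kernel (Theorem~\ref{thm:equiv}).

Section~\ref{sec:theory} contains the statements and proofs. Section~\ref{sec:examples} works out several cases, and Section~\ref{sec:future} discusses what remains open.

We write $\kappa(X,X)$ for the kernel matrix on a list of points $X$, and $\sigma_j(A)$ for the $j$th largest eigenvalue of $A$. The numerical rank of $A$ at tolerance $e^{-L}$ is
\[
\rk(L)=\#\{j:\sigma_j(A)>e^{-L}\}.
\]
The coordinates of $x\in\R^D$ are $x^{(1)},\dots,x^{(D)}$, the degree of a multi-index $\alpha$ is $|\alpha|$, and $c_D$ is the volume of the unit ball divided by $(2\pi)^D$. A \emph{grid} is a partition of a cube into congruent subcubes, called cells, and a \emph{step function} is constant on the cells of some grid. Determinants of operators are Fredholm determinants. The positive constants $C,c$ may change from line to line and do not depend on $n$.

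\section{Theoretical results}
\label{sec:theory}
Let $X=(x_1,\dots,x_n)$ consist of independent points with law $\mu=f(x)\,dx$ on $\R^D$. Fix $\beta\ge1$ and an even probability density $m$ that is bounded away from zero on every ball. We consider kernels
\begin{equation}
\label{eq:kernel}
\kappa_\ell(x,y)=\int e^{i\xi\cdot(x-y)/\ell}m(\xi)\,d\xi,
\qquad\text{where}\quad
\lim_{|\xi|\to\infty}\frac{\log m(\xi)}{|\xi|^\beta}=-1,
\end{equation}
and set $A=\kappa_\ell(X,X)$. The Gaussian kernel $e^{-|x-y|^2/(4\ell^2)}$ has $\beta=2$. For every $a>0$, the kernel $(1+|x-y|^2/\ell^2)^{-a}$ has $\beta=1$, since its density $m$ is a multiple of $|\xi|^{a-D/2}K_{a-D/2}(|\xi|)$, with $K_\nu$ the modified Bessel function. Define
\[
N=n^{1/D},\qquad M=(N\ell)^\beta,\qquad \theta=M/N,\qquad \Lambda=N\log(1+\theta).
\]

\begin{theorem}
\label{thm:main}
Let $f$ be any probability density on $\R^D$ and let $\theta_*\in[0,\infty]$. There is a continuous nondecreasing function $\gamma_{\theta_*}:(0,1)\to(0,\infty)$, depending only on $D,\beta,f$ and $\theta_*$, with the following property. If $n\to\infty$, $n\ell^D\to\infty$ and $\theta\to\theta_*$, then for every $\eta\in(0,1/2)$,
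\[
\sup_{\eta\le t\le1-\eta}\left|\frac{-\log\sigma_{\lceil tn\rceil}(A)}{\Lambda}-\gamma_{\theta_*}(t)\right|\to0
\quad\text{in probability.}
\]
The two extreme profiles are given by
\[
\int\min\{f(x),\,c_D\gamma_0(t)^{D/\beta}\}\,dx=t
\qquad\text{and}\qquad
\gamma_\infty(t)=\frac2\beta\,(D!\,t)^{1/D}.
\]
\end{theorem}

The theorem suggests an estimator that needs no knowledge of $f$. Given $k\le n$, put $K=k^{1/D}$ and proceed as follows:
\begin{enumerate}
\item let $\theta'$ be the point of $[K^{-1/2},K]$ nearest to $\theta$, define $\ell'$ by $(K\ell')^\beta=K\theta'$, and set $\Lambda'=K\log(1+\theta')$;
\item form $B=\kappa_{\ell'}(Y,Y)$, where $Y=(x_1,\dots,x_k)$; and
\item return $\hat\sigma_j=\sigma_{\lceil jk/n\rceil}(B)^{\Lambda/\Lambda'}$.
\end{enumerate}
This takes $k^2$ kernel evaluations and one $k\times k$ eigenvalue computation.

\begin{corollary}
\label{cor:subsample}
For every $\eta\in(0,1/2)$ there is $k_0=k_0(\eta,D,m,f)$ such that the following holds whenever $n\ge k\ge k_0$ and $n\ell^D\ge k_0$. With probability at least $1-\eta$,
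\[
\hat\sigma_j^{\,1+\eta}\le\sigma_j(A)\le\hat\sigma_j^{\,1-\eta}
\qquad\text{for all }\eta n\le j\le(1-\eta)n.
\]
\end{corollary}
\begin{proof}
Otherwise there is a sequence of counterexamples with $k\to\infty$ and $n\ell^D\to\infty$. Along a subsequence, $\theta\to\theta_*\in[0,\infty]$. Then $\theta'\to\theta_*$ as well, and $(K\ell')^\beta\ge K^{1/2}\to\infty$. So Theorem~\ref{thm:main} applies to $A$ and to $B$ with the same profile. That profile is bounded away from zero on $[\eta,1-\eta]$, which gives a contradiction.
\end{proof}

The remainder of this section proves Theorem~\ref{thm:main}.

\subsection{Log-determinants of analytic kernel matrices}
In this subsection the kernel need not have the form \eqref{eq:kernel}. Let $\Omega$ be a closed cube, and suppose that $f$ is bounded and vanishes outside $\Omega$. Let $0<r\le1$ and $S\ge0$. We call $\kappa$ \emph{$(r,S)$-analytic} if $\kappa(x,y)=\langle v_x,v_y\rangle$ in a separable Hilbert space, $\|v_x\|\le1$ on $\Omega$, and $v$ extends holomorphically to $\{z\in\mathbb C^D:\operatorname{dist}(z,\Omega)<r\}$ with $\|v_z\|^2\le e^S$.

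For $L\ge1$ and $A=\kappa(X,X)$, let $F(L)=\log\det(I+e^LA)$. An eigenvalue $\sigma$ contributes $\min\{L,(L+\log\sigma)_+\}$ to $\int_0^L\rk$, and $\log(1+e^L\sigma)$ exceeds this by at most $\log2+\sigma$. Since $\tr A\le n$,
\begin{equation}
\label{eq:Frank}
0\le F(L)-\int_0^L\rk(u)\,du\le2n.
\end{equation}
For a finite measure $\rho$, put $T_\rho=\int v_xv_x^*\,d\rho(x)$. For bounded measurable $w\ge0$, define
\[
\Psi(w)=n\int w\,d\mu+\log\det\bigl(I+nT_{e^{L-w}\mu}\bigr).
\]
Let $\Phi(L)=\inf_w\Psi(w)$, and let $\Phi_\PP(L)$ be the infimum over those $w$ that are constant on the cells of a grid $\PP$. Informally, $w$ damps the integral operator wherever it has more degrees of freedom than there are data points. Taking $w\equiv L$ shows that
\begin{equation}
\label{eq:trivial}
\Phi(L)\le\Phi_\PP(L)\le n(L+1).
\end{equation}

\begin{theorem}
\label{thm:equiv}
Let $\kappa$ be $(r,S)$-analytic, $n\ge2$ and $L\ge1$. Then $\E F(L)\le\Phi(L)$, and the following hold.
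\begin{enumerate}
\item[(a)] If the cells of $\PP$ have side $\delta\le r/8$, then
\[
\Phi_\PP(L)\le\E F(L)+Cn\Bigl[1+(L+S)\Bigl(\frac\delta r\log\frac r\delta+\frac1{\sqrt{n\delta^D}}\Bigr)\Bigr].
\]
\item[(b)] If $D\ge2$ and $f$ is bounded away from zero on $\Omega$, then
\[
\Phi(L)\le\E F(L)+Cn\Bigl[1+\frac{(L+S)\log^2n}{rN}\Bigr].
\]
\end{enumerate}
The constants depend only on $D$, $\Omega$ and the stated bounds on $f$.
\end{theorem}

To see what (b) says about eigenvalues, fix the kernel, and let $L=O(N)$ and $h=\log^3n$. Then \eqref{eq:Frank} gives
\[
\E\rk(L)-\frac{Cn}{\log n}\le\frac{\Phi(L+h)-\Phi(L)}h\le\E\rk(L+h)+\frac{Cn}{\log n}.
\]
Thus exponents of size $n^{1/D}$ are located to within $\log^3n$, up to a shift of $o(n)$ in the index.

We prove the theorem with three propositions. The first concerns a single complex variable.

\begin{proposition}
\label{prop:subharmonic}
Let $J\subset\R$ be a compact interval. Let $u$ be continuous and subharmonic on $\{z\in\mathbb C:\operatorname{dist}(z,J)<r\}$, with $\sup u-\inf u\le H$. If $\delta\le r/8$, then
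\[
\int_J\Bigl(\max_{y\in J,\ |y-x|\le\delta}u(y)-u(x)\Bigr)dx\le C_JH\,\frac\delta r\log\frac r\delta.
\]
\end{proposition}
\begin{proof}
First suppose that $u$ is subharmonic on the unit disc, with $-H\le u\le0$. The Riesz decomposition writes $u$ as a nonpositive harmonic function plus
\[
\int_{|\zeta|<1}\log\left|\frac{z-\zeta}{1-\bar\zeta z}\right|d\nu(\zeta),\qquad\nu\ge0.
\]
Setting $z=0$ gives $\nu\{|\zeta|\le1/2\}\le H/\log2$. If we subtract from $u$ the part of this integral with $|\zeta|\le1/2$, the remainder is harmonic on $|z|<1/2$ and takes values in $[-H,0]$. Hence $u(z)-\int_{|\zeta|\le1/2}\log|z-\zeta|\,d\nu$ is $CH$-Lipschitz on $|z|\le1/4$. For $|x|\le1/8$ and $|y-x|\le\epsilon\le1/8$, we obtain
\[
u(y)-u(x)\le CH\epsilon+\int_{|\zeta|\le1/2}\log\Bigl(1+\frac\epsilon{|x-\zeta|}\Bigr)d\nu(\zeta).
\]
The integral of the right side over $x\in[-1/8,1/8]$ is at most $CH\epsilon\log(1/\epsilon)$.

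Now cover $J$ by at most $C_J/r$ intervals of length $r/4$ centered in $J$, and rescale with $\epsilon=\delta/r$. Each interval contributes at most $CrH\epsilon\log(1/\epsilon)$.
\end{proof}

Fix $L$ and regard $F$ as a function of the points. Let $F^\delta$ be its maximum over all $(y_1,\dots,y_n)\in\Omega^n$ with $|y_i-x_i|_\infty\le\delta$ for every $i$.

\begin{proposition}
\label{prop:localopt}
If $\delta\le r/8$, then $\E F^\delta\le\E F+Cn(L+S)\frac\delta r\log\frac r\delta$.
\end{proposition}
\begin{proof}
Order the $nD$ real coordinates of $X$. Let $G_p$ be the maximum of $F$ when only the first $p$ coordinates may move. Then $G_0=F$, $G_{nD}=F^\delta$, and $G_p$ is obtained by maximizing $G_{p-1}$ in coordinate $p$. Suppose that this coordinate belongs to $x_i$. We have
\begin{equation}
\label{eq:rankone}
F=\log\det W_i+\log\bigl(1+e^L\|W_i^{-1/2}v_{x_i}\|^2\bigr),
\qquad W_i=I+e^L\sum_{j\ne i}v_{x_j}v_{x_j}^*.
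\end{equation}
Let coordinate $p$ become complex. The first term is constant. The second is the logarithm of the squared norm of a holomorphic map, so it is subharmonic, and its values lie in $[0,1+L+S]$.

Thus $G_{p-1}$, as a function of coordinate $p$, is a maximum of subharmonic functions of oscillation at most $1+L+S$. The family is jointly continuous and its parameter set is compact. So $G_{p-1}$ is continuous and subharmonic, with the same bound on its oscillation. Since $G_p-G_{p-1}\ge0$ and $f$ is bounded, Proposition~\ref{prop:subharmonic} bounds the expectation of $G_p-G_{p-1}$ over $x_i$ by $C(L+S)\frac\delta r\log\frac r\delta$. Summing over $p$ finishes the proof.
\end{proof}

The next inequality is a version of Gurvits's capacity bound \cite{gurvits} (see also \cite{anari}), combined with the formula for expected determinants in \cite{mss}. We include the short proof.

\begin{proposition}
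\label{prop:capacity}
Let $Z=(y_1,\dots,y_n)$ consist of independent points with laws $\mu_1,\dots,\mu_n$ on $\Omega$. There are $z_1,\dots,z_n\in(0,1]$ such that
\[
\log\det\Bigl(I+e^L\sum_iz_iT_{\mu_i}\Bigr)-\sum_i\log z_i\le n+\log\E\det\bigl(I+e^L\kappa(Z,Z)\bigr).
\]
\end{proposition}
\begin{proof}
Suppose first that the Hilbert space has finite dimension. Put $p_n(z)=\det(I+e^L\sum z_iT_{\mu_i})$ and $p_{i-1}=(1+\partial_{z_i})p_i|_{z_i=0}$. The Fredholm expansion
\[
\det(I+T_\rho)=\sum_{q\ge0}\frac1{q!}\int\det\bigl(\kappa(y_a,y_b)\bigr)_{a,b\le q}\,d\rho^{\otimes q}
\]
shows that $p_n$ has nonnegative coefficients and constant term $1$. It also shows that the coefficient of each squarefree monomial is the expectation of the corresponding principal minor of $e^L\kappa(Z,Z)$. Hence $p_0=\E\det(I+e^L\kappa(Z,Z))$.

The polynomial $p_n$ is stable, meaning that it does not vanish when all $\operatorname{Im}z_i>0$. Indeed, taking imaginary parts shows that a null vector would be annihilated by every $T_{\mu_i}$, and so would be zero. Stability is preserved by $1+\partial_{z_i}$, since $\operatorname{Im}(q'/q)<0$ in the upper half-plane for a nonconstant stable univariate $q$. By Hurwitz's theorem it is also preserved by substituting real values, provided the result is not identically zero.

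Suppose that $z_1,\dots,z_{i-1}\in(0,1]$ have been chosen. Then $q(z)=p_i(z_1,\dots,z_{i-1},z)$ has only negative real roots, and $q(0)>0$. Therefore $q(z)\le q(0)e^{az}$ for $z\ge0$, where $a=q'(0)/q(0)$. The choice $z_i=1/(1+a)$ gives
\[
p_i(z_1,\dots,z_i)/z_i\le e\,(q(0)+q'(0))=e\,p_{i-1}(z_1,\dots,z_{i-1}).
\]
Combining these inequalities proves the claim.

In general, replace $v_x$ by $Pv_x$, for finite-rank projections $P$ increasing to $I$. This can only decrease the right side of the claim. The resulting vectors $z$ therefore stay in a compact subset of $(0,1]^n$, and any limit point works.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:equiv}]
For $w\ge0$ we have $I\preceq\operatorname{diag}(e^{w(x_i)})$, so
\[
F\le\sum_iw(x_i)+\log\det\Bigl(I+\sum_ie^{L-w(x_i)}v_{x_i}v_{x_i}^*\Bigr).
\]
Concavity of $\log\det$ gives $\E F\le\Psi(w)$.

For the converse, fix $X$. Let $\mu_i\ll\mu$ be probability measures supported within $\ell^\infty$-distance $\delta$ of $x_i$, and let $z_i$ be given by Proposition~\ref{prop:capacity}. Put $\nu=\sum\mu_i$ and $e^{-w_0}=\sum z_i\,d\mu_i/d\nu$, with $w_0=0$ where $d\nu/d\mu=0$. Jensen's inequality gives $\int w_0\,d\nu\le-\sum\log z_i$, and so
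\[
\int w_0\,d\nu+\log\det\bigl(I+T_{e^{L-w_0}\nu}\bigr)\le n+F^\delta.
\]
To pass from $\nu$ to $n\mu$, set
\[
a=\min\Bigl\{1,\frac1n\frac{d\nu}{d\mu}\Bigr\},\qquad
e^{-w}=ae^{-w_0}+(1-a)e^{-L},\qquad
\Delta=n\int(1-a)\,d\mu.
\]
Then $0\le w\le aw_0+(1-a)L$ and $na\mu\le\nu$. For positive operators, $\log\det(I+T+T')\le\log\det(I+T)+\tr T'$. It follows that
\begin{equation}
\label{eq:master}
\Psi(w)\le n+F^\delta+(L+1)\Delta.
\end{equation}

For (a), let $\mu_i$ be $\mu$ conditioned on the cell containing $x_i$. Then $w$ is constant on cells. If $n_Q$ points fall in the cell $Q$, then $\Delta=\sum_Q(n\mu(Q)-n_Q)_+$, and
\[
\E\Delta\le\sum_Q\sqrt{n\mu(Q)}\le C\sqrt{n/\delta^D}.
\]
Take expectations in \eqref{eq:master} and apply Proposition~\ref{prop:localopt}.

For (b), we use the matching theorem of Garc\'ia Trillos and Slep\v cev \cite[Theorem~1.1]{matching}. Under our hypotheses it implies that, outside an event of probability $O(n^{-2})$, there is a coupling of $\mu$ and $\frac1n\sum\delta_{x_i}$ that moves no mass farther than $\delta=C(\log n)^{3/4}/N$. Its conditional laws $\mu_i$ satisfy $\sum\mu_i=n\mu$, so $\Delta=0$. On the exceptional event we use \eqref{eq:trivial}. If $\delta\le r/8$, then (b) follows from \eqref{eq:master} and Proposition~\ref{prop:localopt}. If $\delta>r/8$, it follows from \eqref{eq:trivial} alone.
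\end{proof}

\subsection{Reduction to step densities}
\label{sec:reduction}
We return to the kernels \eqref{eq:kernel} and assume the hypotheses of Theorem~\ref{thm:main}, which imply $M,\Lambda\to\infty$. For every $\epsilon\in(0,1)$,
\begin{equation}
\label{eq:tails}
\int e^{(1-\epsilon)|\xi|^\beta}m(\xi)\,d\xi\le C_\epsilon,
\qquad
1/m(\xi)\le C_\epsilon e^{(1+\epsilon)|\xi|^\beta}.
\end{equation}
Put $m_\ell(\xi)=\ell^Dm(\ell\xi)$ and take $v_x(\xi)=e^{i\xi\cdot x}$ in $L^2(m_\ell)$. If $|\operatorname{Im}z|\le\theta/4$, then
\[
2|\xi||\operatorname{Im}z|/\ell\le\tfrac12|\xi|M^{1-1/\beta}\le\tfrac12(|\xi|^\beta+M),
\]
and therefore
\begin{equation}
\label{eq:strip}
\|v_z\|^2\le Ce^{M/2}.
\end{equation}
So $\kappa_\ell$ is $(r,S)$-analytic with $r=\min\{1,\theta/4\}$ and $S=M/2+C$.

The reproducing kernel space $\HH$ consists of the functions $g(x)=\int e^{i\xi\cdot x}\hat g(\xi)\,d\xi$ with $\|g\|_\HH^2=\int|\hat g|^2/m_\ell<\infty$. They satisfy $|g(z)|\le\|g\|_\HH\|v_z\|$. We identify $T_\rho$ with the operator on $\HH$ whose quadratic form is $\int|g|^2d\rho$.

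Our test functions are built from $\chi(x)=\prod_j(\sin x^{(j)})/x^{(j)}$, for which $\hat\chi$ is the uniform probability density on $[-1,1]^D$. By \eqref{eq:tails}, for all $\omega,y\in\R^D$ and $t>0$,
\begin{equation}
\label{eq:bump}
\bigl\|e^{i\omega\cdot x}\chi(t(x-y))\bigr\|_\HH^2\le C_\epsilon(t\ell)^{-D}\exp\bigl((1+\epsilon)\ell^\beta(|\omega|+t\sqrt D)^\beta\bigr).
\end{equation}

By Cauchy interlacing, changing one data point changes $\rk(L)$ by at most one. The Efron--Stein inequality, and an optimal coupling of two densities $f$ and $\tilde f$, give
\begin{equation}
\label{eq:stability}
\operatorname{Var}\rk(L)\le n,
\qquad
|\E_f\rk(L)-\E_{\tilde f}\rk(L)|\le n\|f-\tilde f\|_{L^1}.
\end{equation}
Put $R_n(s)=\E\rk(s\Lambda)/n$ and $\phi_n(s)=\int_0^sR_n$. By \eqref{eq:Frank}, $\phi_n(s)=\E F(s\Lambda)/(n\Lambda)+o(1)$. In the next three subsections we prove the following statement.
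\begin{quote}
$(*)$ There is a nondecreasing function $R$, depending only on $D,\beta,f,\theta_*$, such that $R(0+)=0$, $R(\infty)=1$, and $\phi_n(s)\to\int_0^sR$ for all $s>0$.
\end{quote}
Since the $\phi_n$ are convex, this convergence is equivalent to $R_n\to R$ at the continuity points of $R$. By \eqref{eq:stability}, statement $(*)$ is preserved under $L^1$ limits of densities. So in proving it, \emph{we assume that $f$ is a positive step function on a closed cube $\Omega$ centered at the origin, and vanishes elsewhere}. The explicit formulas for $R$ found below pass to $L^1$ limits as well.

Upper bounds on the rank will come from splitting each $v_{x_i}$ along a subspace $V$ and its orthogonal complement. This writes $A$ as a sum of two positive semidefinite matrices. Bounding the rank of the first and the trace of the second gives
\begin{equation}
\label{eq:ranktrace}
\rk(L)\le\dim V+e^L\sum_i\operatorname{dist}(v_{x_i},V)^2.
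\end{equation}

\subsection{Narrow kernels}
When $\theta_*=0$, each region contributes the smaller of its number of points and its phase-space volume. The second quantity is the one in Landau's density theorem \cite{landau}.

\begin{proposition}
\label{prop:bandlimit}
Fix a cube $Q$, $b>0$ and $\epsilon\in(0,1)$. For all large $n$ and all $\ell$, there is a subspace $V$ with $\dim V\le(c_Db^D|Q|+\epsilon)n$ such that
\[
\operatorname{dist}(v_x,V)^2\le e^{-cN}+Ce^{-(1-\epsilon)b^\beta M}\qquad\text{for all }x\in Q.
\]
\end{proposition}
\begin{proof}
Let $Q'$ be a slightly larger concentric cube, of side $P$, and let $b'$ be slightly larger than $b$. Let $\psi$ be the convolution of $\mathbf 1_{Q'}$ with the Gaussian density of covariance $I/N$. Then $\sum_{j\in\mathbb Z^D}\psi(x+Pj)=1$, and $\psi\ge1-e^{-cN}$ on $Q$. For $x\in Q$ it follows that
\[
e^{i\xi\cdot x}+O(e^{-cN})=\sum_j\psi(x+Pj)e^{i\xi\cdot(x+Pj)}=\sum_{\zeta\in(2\pi/P)\mathbb Z^D}a_\zeta(\xi)e^{i\zeta\cdot x}.
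\]
The Fourier coefficients satisfy $|a_\zeta(\xi)|\le e^{-|\xi-\zeta|^2/(2N)}$. So for $|\xi|\le bN$, the terms with $|\zeta|>b'N$ sum to $O(e^{-cN})$.

Let $V$ be the span of the functions $a_\zeta(\xi)\mathbf 1_{|\xi|\le bN}$ with $|\zeta|\le b'N$. There are $(c_D(b'P)^D+o(1))n$ of them. Finally, \eqref{eq:tails} gives $\int_{|\xi|>bN}m_\ell\le Ce^{-(1-\epsilon)b^\beta M}$.
\end{proof}

\begin{proposition}
\label{prop:narrow}
If $\theta_*=0$, then $(*)$ holds with $R(s)=\int\min\{f,c_Ds^{D/\beta}\}\,dx$.
\end{proposition}
\begin{proof}
Here $\Lambda\sim M=o(N)$. Choose $b,\epsilon$ with $(1-\epsilon)b^\beta>s$. For each cell $Q$ of the grid of $f$, take either the subspace of Proposition~\ref{prop:bandlimit} or the span of the $v_{x_i}$ with $x_i\in Q$, whichever has smaller dimension. Applying \eqref{eq:ranktrace} to the sum of these subspaces gives
\[
\limsup R_n(s)\le\sum_Q\min\{\mu(Q),\,c_Db^D|Q|+\epsilon\}.
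\]
Hence $\limsup R_n(s)\le R(s)$, and $\limsup\phi_n(s)\le\int_0^sR$.

For the lower bound, let $L=s\Lambda$. Apply Theorem~\ref{thm:equiv}(a) with $r=\theta/4$ and $\delta\asymp\sqrt M/N$. Since $\delta/r\to0$ and $n\delta^D\to\infty$, we get $\E F(L)=\Phi(L)+o(nM)$. It remains to bound $\Psi(w)$ from below, uniformly in $w$.

Fix a large number $a$. Put $h=a/N$ and $b(x)=\min\{(f(x)/c_D)^{1/D},s^{1/\beta}\}$. Consider the finite family
\[
\varphi_{p,q}(x)=h^{-D/2}e^{2\pi iq\cdot x/h}\chi\bigl(\pi(x/h-p)\bigr),
\qquad p,q\in\mathbb Z^D,\quad 0<2\pi|q|/a\le b(hp).
\]
It is orthonormal in $L^2(\R^D)$, and $\hat\varphi_{p,q}$ is supported in the cube of side $2\pi/h$ centered at $2\pi q/h$. On all these cubes $\pi/a\le|\xi|/N\le C$, so \eqref{eq:kernel} gives $1/m_\ell(\xi)=n\exp(M|\xi/N|^\beta+o(M))$ there. Thus, for large $n$, we have $\|g\|_\HH^2\ge n\|g\|_{L^2}^2$ on the span of the family, and
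\[
E_{p,q}:=\log\bigl(\|\varphi_{p,q}\|_\HH^2/n\bigr)\le M\bigl((2\pi|q|+\pi\sqrt D)/a\bigr)^\beta+o(M).
\]

Compress $I+nT_{e^{L-w}\mu}$ to this span. The determinant does not increase, and it becomes a ratio of two Gram determinants. Bounding the denominator by Hadamard's inequality gives
\[
\log\det\bigl(I+nT_{e^{L-w}\mu}\bigr)\ge\log\det\Bigl(\int\varphi_{p,q}\overline{\varphi_{p',q'}}\,(1+e^{L-w}f)\,dx\Bigr)-\sum E_{p,q}.
\]
Put $\varrho=\sum|\varphi_{p,q}|^2$, which does not depend on the choice of orthonormal basis of the span. By Jensen's inequality in an eigenbasis, the log-determinant on the right is at least $\int\varrho\log(1+e^{L-w}f)$. Therefore
\begin{align*}
\Psi(w)&\ge\int_\Omega\bigl[nfw+\varrho\,(L+\log f-w)_+\bigr]dx-\sum E_{p,q}\\
&\ge\int_\Omega\min\{nf,\varrho\}(L+\log f)\,dx-\sum E_{p,q}.
\end{align*}

The series $\sum_p\chi(\pi(y-p))^2$ equals $1$, and the terms with $|y-p|$ large have uniformly small sum. So as $n\to\infty$, $\varrho(x)/n$ converges boundedly and almost everywhere to $a^{-D}\#\{q:0<2\pi|q|/a\le b(x)\}$. As $a\to\infty$, this tends to $c_Db(x)^D\le f(x)$. The sum of the bounds for $E_{p,q}$ is a Riemann sum. Letting $n\to\infty$ and then $a\to\infty$, we obtain
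\[
\liminf\frac{\Phi(L)}{nM}\ge\frac1{(2\pi)^D}\int_\Omega\int_{|\xi|\le b(x)}(s-|\xi|^\beta)\,d\xi\,dx=\int_0^sR(u)\,du.\qedhere
\]
\end{proof}

\subsection{Wide kernels}
When $\theta_*=\infty$, the eigenvalues are ordered by polynomial degree, as in the flat limit \cite{barthelme}. Put $R_\infty(s)=\min\{1,(\beta s/2)^D/D!\}$.

\begin{proposition}
\label{prop:wide}
If $\theta_*\in(0,\infty]$, then, with $C$ independent of $s$,
\begin{equation}
\label{eq:widelower}
\phi_n(s)\ge\int_0^sR_\infty-\frac C{\log(1+\theta)}-o(1).
\end{equation}
If $\theta_*=\infty$, then $(*)$ holds with $R=R_\infty$.
\end{proposition}
\begin{proof}
List the multi-indices by increasing degree as $\alpha_1,\alpha_2,\dots$. Then $|\alpha_{\lceil tn\rceil}|/N\to(D!\,t)^{1/D}$, and $|\alpha_n|\le CN$. Put $\tau=c(1+\theta)^{-1/\beta}$, where $c$ is so small that $c\sum_j|x^{(j)}|\le1$ on $\Omega$. Define
\[
g_\alpha(x)=\chi(\tau x)\prod_j\zeta(x^{(j)})^{\alpha^{(j)}},
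\qquad\zeta(t)=(e^{i\tau t}-1)/\tau.
\]
This is a combination of functions $e^{i\omega\cdot x}\chi(\tau x)$ with $|\omega|\le\tau|\alpha|$, and the absolute values of the coefficients sum to $(2/\tau)^{|\alpha|}$. Since $(\tau\ell N)^\beta\asymp N$, the bound \eqref{eq:bump} gives
\[
\log\|g_{\alpha_a}\|_\HH^2\le(2/\beta)|\alpha_a|\log(1+\theta)+CN\qquad(a\le n).
\]
Let $A_q$ be the leading $q\times q$ block of $A$. The Cauchy--Schwarz inequality in the exterior power $\bigwedge^q\HH$ and Hadamard's inequality give
\[
\bigl|\det(g_{\alpha_a}(x_b))_{a,b\le q}\bigr|^2\le\det A_q\prod_{a\le q}\|g_{\alpha_a}\|_\HH^2.
\]

The determinant on the left is the product of the numbers $\chi(\tau x_b)\ge1/2$ and a nonzero polynomial $P$ in the $qD$ variables $\zeta(x_b^{(j)})$. This polynomial has degree at most $CnN$, and its nonzero coefficients are $\pm1$. The map $\zeta$ is bi-Lipschitz on the side of $\Omega$, uniformly in $\tau$, and each coordinate has bounded density given all the others. So the conditional expectation of $\log|\zeta(x_b^{(j)})-z|$ is at least $-C$ for every $z\in\mathbb C$. Factor $P$ in one variable, apply this bound to each linear factor, and repeat with the leading coefficient. The degrees encountered sum to at most $\deg P$, so $\E\log|P|\ge-CnN$.

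Since $F(L)\ge qL+\log\det A_q$, the best deterministic choice of $q$ now gives
\[
\E F(s\Lambda)\ge\Lambda\sum_{a\le n}\Bigl(s-\frac{2|\alpha_a|}{\beta N}\Bigr)_+-CnN,
\]
which is \eqref{eq:widelower}.

Now let $\theta_*=\infty$. Fix $b>\beta s/2$, put $p=\lceil bN\rceil$, and let $V$ consist of the polynomials in $\xi$ of degree less than $p$. Then $\dim V\sim b^Dn/D!$. For $x\in\Omega$, Taylor's theorem and \eqref{eq:tails} give
\[
\operatorname{dist}(v_x,V)^2\le\frac{(C/\ell)^{2p}}{(p!)^2}\int|\xi|^{2p}m(\xi)\,d\xi\le C^p(\ell^\beta p^{\beta-1})^{-2p/\beta}=e^{-(2b/\beta+o(1))\Lambda}.
\]
By \eqref{eq:ranktrace}, $\limsup R_n(s)\le R_\infty(s)$. Together with \eqref{eq:widelower}, this proves $(*)$.
\end{proof}

\subsection{The critical regime}
When $0<\theta_*<\infty$, distant regions interact at leading order, and we have no closed form. We establish the limit by subadditivity, adapting the method that Zaharjuta \cite{zaharjuta} and Witt Nystr\"om \cite{wittnystrom} developed for polynomials and for sections of line bundles. For a step function $h$ on $\Omega$, put
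\[
\rho=ne^{Nh}\mu,\qquad J_n(h)=\frac1{nN}\log\det(I+T_\rho).
\]

\begin{proposition}
\label{prop:fredholm}
Fix $h$, and let $\ell$ vary with $n$ so that $\theta\in(0,\infty)$ is constant. For all $\theta$ outside a countable set, $J_n(h)$ converges. Neither this set nor the limit $J(h)$ depends on $m$, except through $\beta$.
\end{proposition}
\begin{proof}
Note that $c/N\le\ell\le C$ and $|\ell\xi|^\beta=\theta N|\xi/N|^\beta$.

\emph{Step 1: a product formula.} Order the multi-indices by degree and then lexicographically. Let $V_\alpha$ be the set of analytic functions whose Taylor series at $0$ is $x^\alpha$ plus later terms. The order is compatible with addition, so $V_\alpha V_{\alpha'}\subset V_{\alpha+\alpha'}$. The function $e_\alpha(x)=\chi(x)\prod_j(\sin x^{(j)})^{\alpha^{(j)}}$ lies in $\HH\cap V_\alpha$.

Let $\HH_\alpha$ be the closed subspace of $\HH$ on which all Taylor coefficients before $\alpha$ vanish. Let $d_\alpha$ be the determinant of the compression of $I+T_\rho$ to $\HH_\alpha$. Write
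\[
\|g\|_{(0)}=\|g\|_\HH,\qquad\|g\|_{(1)}^2=\|g\|_\HH^2+\int|g|^2d\rho.
\]
If $\alpha^+$ is the successor of $\alpha$, then $\HH_{\alpha^+}$ has codimension one in $\HH_\alpha$. The Schur complement formula gives
\[
d_\alpha/d_{\alpha^+}=\inf_{\HH\cap V_\alpha}\|g\|_{(1)}^2\Big/\inf_{\HH\cap V_\alpha}\|g\|_{(0)}^2.
\]

Suppose that $g\in\HH_\alpha$, $\|g\|_\HH\le1$ and $x\in\Omega$. By \eqref{eq:strip}, $z\mapsto g(zx)$ is bounded by $e^{CN}$ on a fixed strip about $\R$, and it vanishes to order at least $|\alpha|$ at $0$. Mapping the strip to the disc and applying the Schwarz lemma gives $|g(x)|\le e^{CN-c|\alpha|}$. The trace of the compression of $T_\rho$ is $\int\sup_g|g(x)|^2d\rho$, with the supremum over such $g$. Hence $0\le\log d_\alpha\le e^{CN-c|\alpha|}$. For every sufficiently large integer $b$, telescoping gives
\begin{equation}
\label{eq:product}
J_n(h)=\frac2{nN}\sum_{|\alpha|\le bN}\Bigl(\log\inf_{\HH\cap V_\alpha}\|g\|_{(1)}-\log\inf_{\HH\cap V_\alpha}\|g\|_{(0)}\Bigr)+o(1).
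\end{equation}

\emph{Step 2: submultiplicative norms.} For $\vartheta>0$ and real $N\ge1$, define
\[
|g|^{(0)}_{N,\vartheta}=\int|\hat g(\xi)|e^{\vartheta N|\xi/N|^\beta/2}d\xi,
\qquad
|g|^{(1)}_{N,\vartheta}=\max\Bigl\{|g|^{(0)}_{N,\vartheta},\ \|ge^{Nh/2}\|_{L^\infty(\Omega)}\Bigr\}.
\]
The function $(N,\xi)\mapsto N|\xi/N|^\beta$ is convex and homogeneous of degree one, hence subadditive. It follows that $|gg'|^{(\iota)}_{N+N',\vartheta}\le|g|^{(\iota)}_{N,\vartheta}|g'|^{(\iota)}_{N',\vartheta}$ for $\iota=0,1$. So, for fixed $\iota$ and $\vartheta$, the function
\[
U(N,\alpha)=\log\inf_{g\in V_\alpha}|g|^{(\iota)}_{N,\vartheta}
\]
is subadditive in $(N,\alpha)$.

We have $|U(N,\alpha)|\le C_bN$ when $|\alpha|\le bN$. For the upper bound, use $e_\alpha$: its transform has $L^1$ norm at most one and is supported in $|\xi|\le|\alpha|+\sqrt D$. For the lower bound, put $t=\vartheta/(2\sqrt D)$. Every $g\in V_\alpha$ of finite norm satisfies
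\[
1\le\int\frac{|\xi^\alpha|}{\alpha!}|\hat g|\le t^{-|\alpha|}\int e^{\vartheta|\xi|/2}|\hat g|\le t^{-|\alpha|}e^{\vartheta N/2}|g|^{(0)}_{N,\vartheta}.
\]

We claim that $U(N,\alpha)/N$ converges as $N\to\infty$ and $\alpha/N\to a\in(0,\infty)^D$. Let $u$ be the lower limit. Given a small $\epsilon>0$, choose $(N_0,\alpha_0)$ with $U(N_0,\alpha_0)/N_0\le u+\epsilon$ and, coordinatewise,
\[
(1-2\epsilon)a<(1-\epsilon)\alpha_0/N_0<a.
\]
Write $(N,\alpha)=q(N_0,\alpha_0)+(N',\alpha')$ with $q=\lfloor(1-\epsilon)N/N_0\rfloor$. Then $N'\sim\epsilon N$, and eventually $0\le\alpha'\le3N'a$. By subadditivity, the upper limit is at most $(1-\epsilon)(u+\epsilon)+C_a\epsilon$. This proves the claim. By bounded convergence, the limits
\[
\Gamma^{(\iota)}_b(\vartheta)=\lim_{N\to\infty}N^{-D-1}\sum_{|\alpha|\le bN}U(N,\alpha)
\]
exist. They are nondecreasing in $\vartheta$. We exclude the countably many values of $\theta$ at which some $\Gamma_b^{(\iota)}$, with $b\in\mathbb N$, is discontinuous.

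\emph{Step 3: comparison of norms.} Let $0<\vartheta_-<\theta<\vartheta_+$. We claim that, for large $N$ and $\iota=0,1$,
\begin{equation}
\label{eq:compare}
|g|^{(\iota)}_{N,\vartheta_-}\le N^C\|g\|_{(\iota)},
\qquad
\|\chi g\|_{(\iota)}\le N^C|g|^{(\iota)}_{N,\vartheta_+}.
\end{equation}
For $\iota=0$, the first inequality follows from Cauchy--Schwarz and \eqref{eq:tails}. The second follows from $\|\chi g\|_\HH\le\int|\hat g(\xi)|\,\|e^{i\xi\cdot x}\chi\|_\HH\,d\xi$ and \eqref{eq:bump} with $t=1$. The second extends to $\iota=1$ because $|\chi|\le1$.

For the first inequality with $\iota=1$, suppose that $\|g\|_{(1)}\le1$, and let $Q$ be a cell on which $h$ is constant. Then $\|g\|_{L^2(Q)}\le Ce^{-Nh/2}$. By \eqref{eq:strip}, the Chebyshev coefficients of $g$ on $Q$ of degree $p$ are at most $e^{CN-cp}$. So $g$ is uniformly within $e^{-Nh/2}$ of a polynomial $P$ of degree at most $CN$. Expanding in Legendre polynomials gives $\sup_Q|P|\le CN^D\|P\|_{L^2(Q)}$. Hence $\sup_Q|g|\le N^Ce^{-Nh/2}$, as required.

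Since $\chi V_\alpha\subset V_\alpha$, the inequalities \eqref{eq:compare} place every limit point of
\[
\frac1{nN}\sum_{|\alpha|\le bN}\log\inf_{\HH\cap V_\alpha}\|g\|_{(\iota)}
\]
between $\Gamma_b^{(\iota)}(\vartheta_-)$ and $\Gamma_b^{(\iota)}(\vartheta_+)$. Letting $\vartheta_\pm\to\theta$ and using \eqref{eq:product}, we conclude that $J_n(h)\to2\Gamma_b^{(1)}(\theta)-2\Gamma_b^{(0)}(\theta)$.
\end{proof}

\begin{proposition}
\label{prop:critical}
If $0<\theta_*<\infty$, then $(*)$ holds.
\end{proposition}
\begin{proof}
Since $\Lambda/N\to\log(1+\theta_*)$, convergence of $\phi_n$ follows once $G_n=\E F(sN)/(nN)$ converges for each $s>0$. Multiplying $\ell$ by $a$ has the same effect as replacing $f$ by $a^Df(a\,\cdot)$. By \eqref{eq:Frank} and \eqref{eq:stability}, this changes $G_n$ by at most $s\|f-a^Df(a\,\cdot)\|_{L^1}+2/N$, and the first term tends to zero as $a\to1$. So it suffices to treat constant $\theta$ in a dense set. We take $\theta$ for which Proposition~\ref{prop:fredholm} applies to all the countably many rational-valued step functions $h$.

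For a fixed grid $\PP$ of small side $\delta$, Theorem~\ref{thm:equiv}(a) gives
\[
0\le\frac{\Phi_\PP(sN)}{nN}-G_n\le C\delta\log(1/\delta)+o(1).
\]
Substituting $w=N(s-h)$, we have
\[
\frac{\Phi_\PP(sN)}{nN}=\inf_{h\le s}\Bigl\{\int(s-h)\,d\mu+J_n(h)\Bigr\},
\]
where $h$ is constant on the cells of $\PP$. By \eqref{eq:trivial} we may require $s-h\le(s+1)/\mu(Q)$ on each cell $Q$. Rounding $h$ down to a multiple of $1/q$, for an integer $q$, does not increase $J_n(h)$, and it increases the integral by at most $1/q$. The infimum is therefore within $1/q$ of a minimum over a finite set of rational step functions that does not depend on $n$. Hence it converges. Letting $\delta\to0$, we obtain
\begin{equation}
\label{eq:variational}
\lim_{n\to\infty}G_n=\inf_{h\le s}\Bigl\{\int(s-h)\,d\mu+J(h)\Bigr\},
\end{equation}
with the infimum over all rational step functions.

The limit of $\phi_n$ is convex. Let $R$ be its right derivative. The bound \eqref{eq:widelower} gives $R(\infty)=1$. Finally, apply Proposition~\ref{prop:bandlimit} with $Q=\Omega$ and with $b,\epsilon$ small. Since $M\asymp N\asymp\Lambda$, \eqref{eq:ranktrace} gives $R(s)\le c_Db^D|\Omega|+\epsilon$ for all sufficiently small $s$. Thus $R(0+)=0$.
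\end{proof}

\subsection{From numerical ranks to individual eigenvalues}
We have now proved $(*)$ for every density and every $\theta_*$. To locate individual eigenvalues, we must rule out intervals on which $R$ is constant and less than one. For $\theta_*\in\{0,\infty\}$ the formulas do this. In the next proposition $f$ is an arbitrary density.

\begin{proposition}
\label{prop:nogap}
Let $0<\theta_*<\infty$, and let $0<s_1<s_2$ be continuity points of $R$. If $R(s_1)<1$, then $R(s_1)<R(s_2)$.
\end{proposition}
\begin{proof}
With $W_1$ as in \eqref{eq:rankone}, put
\[
q(L)=e^L\|W_1^{-1/2}v_{x_1}\|^2=\max_{0\ne g\in\HH}\frac{|g(x_1)|^2}{e^{-L}\|g\|_\HH^2+\sum_{j\ne1}|g(x_j)|^2}.
\]
By the Sherman--Morrison formula, $q/(1+q)$ is the first diagonal entry of $A(A+e^{-L}I)^{-1}$. Let $L_i=s_i\Lambda$ and $q_i=q(L_i)$, so that $q_2\ge q_1$. By exchangeability and the continuity of $R$ at $s_i$,
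\begin{equation}
\label{eq:leverage}
\E\frac{q_i}{1+q_i}=\frac1n\,\E\sum_j\frac{\sigma_j(A)}{\sigma_j(A)+e^{-L_i}}\to R(s_i).
\end{equation}
We will improve the extremal function for $q_1$ by multiplying it by a narrow bump.

Recall that $M\asymp N\asymp\Lambda$. Choose $b$ so that $e^{L_1}\int_{|\xi|>bN}m_\ell\le e^{-N}$ for large $n$. Let $u(x)=\chi(\epsilon N(x-x_1))$. By \eqref{eq:bump},
\begin{equation}
\label{eq:multiplier}
\|e^{i\xi\cdot x}u\|_\HH^2\le C_\epsilon\exp\bigl((1-\epsilon)|\ell\xi|^\beta+C_b\epsilon N\bigr)\qquad\text{for }|\xi|\le bN.
\end{equation}
Fix $\epsilon$ so small that $2C_b\epsilon N\le\min\{L_1,L_2-L_1\}$ for large $n$.

Fix $0<\eta<1-R(s_1)$. For $t,a>0$, integrating first over $x_1$ gives
\[
\E\Bigl[\mathbf 1_{f(x_1)\le t}\sum_{j\ne1}|u(x_j)|^2\Bigr]\le Ct\epsilon^{-D},
\qquad
\mathbb P\Bigl(f(x_1)\le t,\ \min_{j\ne1}|x_j-x_1|\le\frac aN\Bigr)\le Cta^D.
\]
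Also $\sup_{|y|\ge\epsilon a}|\chi(y)|<1$. Take $t$ large and then $a$ small. We obtain constants $C_0<\infty$ and $c_0\in(0,1)$ such that, with probability at least $1-\eta$,
\[
\sum_{j\ne1}|u(x_j)|^2\le C_0\qquad\text{and}\qquad\max_{j\ne1}|u(x_j)|^2\le1-c_0.
\]
We work on this event. Testing with $u$ shows that $q_1\ge1/(1+C_0)$ for large $n$.

Let $g$ attain $q_1$, normalized so that the denominator is one. Then $\|g\|_\HH^2\le e^{L_1}$. Let $g_0$ be the part of $g$ with frequencies $|\xi|\le bN$. By Cauchy--Schwarz, $|g-g_0|\le e^{-N/2}$ on $\R^D$. By \eqref{eq:multiplier} and \eqref{eq:tails},
\[
\|ug_0\|_\HH^2\le\|g\|_\HH^2\int_{|\xi|\le bN}\|e^{i\xi\cdot x}u\|_\HH^2\,m_\ell(\xi)\,d\xi\le C_\epsilon e^{L_1+C_b\epsilon N}=o(e^{L_2}).
\]
In the quotient defining $q_2$, the function $ug_0$ therefore has numerator at least $(1-o(1))q_1$ and denominator at most $1-c_0+o(1)$. So $q_2\ge(1+c_0)q_1$ for large $n$, and
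\[
\frac{q_2}{1+q_2}-\frac{q_1}{1+q_1}\ge\frac{c_0q_1}{1+(1+c_0)q_1}\cdot\frac1{1+q_1}\ge\frac c{1+q_1}.
\]
Outside the event, the left side is nonnegative. Taking expectations and using \eqref{eq:leverage} gives $R(s_2)-R(s_1)\ge c\,(1-R(s_1)-\eta)>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Define $\gamma_{\theta_*}(t)=\inf\{s:R(s)\ge t\}$. By $(*)$, this lies in $(0,\infty)$ for $0<t<1$. Since $R$ is strictly increasing until it reaches one, $\gamma_{\theta_*}$ is continuous, and $R(s_-)<t<R(s_+)$ whenever $s_-<\gamma_{\theta_*}(t)<s_+$. Take $s_\pm$ to be continuity points of $R$. By $(*)$ and the variance bound in \eqref{eq:stability}, with probability tending to one,
\[
\rk(s_-\Lambda)<\lceil tn\rceil\le\rk(s_+\Lambda).
\]
This gives convergence for each $t$. Monotonicity in $t$ and continuity of the limit make the convergence uniform on $[\eta,1-\eta]$. The two formulas follow from Propositions~\ref{prop:narrow} and~\ref{prop:wide}.
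\end{proof}

\section{Examples}
\label{sec:examples}
The following are consequences of Theorem~\ref{thm:main}; we report no numerical experiments. All limits are in probability, and $j/n$ stays in a compact subset of $(0,1)$.

\begin{example}
Take the kernel $e^{-\lambda|x-y|^2}$ and uniform points in $[0,1]^D$. Here $\theta=N/(4\lambda)$, so
\[
-\log\sigma_j(A)\sim
\begin{cases}
(j/c_D)^{2/D}/(4\lambda)&\text{if }N\ll\lambda\ll N^2,\\
(D!\,j)^{1/D}\log(N/\lambda)&\text{if }\lambda\ll N.
\end{cases}
\]
The second line covers every fixed Gaussian kernel, including the one on which the method of \cite{lepilov} fails. When $\theta'=\theta$, our matrix $B$ is obtained by multiplying $k$ of the points by $(k/n)^{1/(2D)}$. The corresponding factor in \cite{lepilov} is of order $(k/n)^{1/D}$.
\end{example}

\begin{example}
The decay rate of the integral operator does not determine that of the matrix. Keep the Gaussian kernel, with $D=1$ and $n\ll\lambda\ll n^2$. Let $f_1$ be uniform on $[0,1]$, and let $f_2$ equal $1/2$ on the left half of this interval and $3/2$ on the right half. By the min--max principle, the eigenvalues of the two operators $T_\mu$ agree up to a factor of two at every index. However, $\gamma_0(3/4)$ is $(3\pi/4)^2$ for $f_1$ and $\pi^2$ for $f_2$. So the ratio of the two values of $\log\sigma_{\lceil3n/4\rceil}(A)$ tends to $16/9$.
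\end{example}

\begin{example}
When $\theta_*=0$, the theorem is a formula for the numerical rank. Uniformly in $L>0$,
\[
\rk(L)=\int\min\bigl\{nf(x),\ c_D\ell^{-D}L^{D/\beta}\bigr\}\,dx+o(n).
\]
For standard normal data in $\R^2$ and the Gaussian kernel with $\sqrt n\ll\lambda\ll n$, this becomes
\[
\rk(L)=2\lambda L\Bigl(1+\log\frac n{2\lambda L}\Bigr)+o(n)\qquad\text{for }0<L\le\frac n{2\lambda}.
\]
\end{example}

\begin{example}
For a fixed Cauchy or inverse multiquadric kernel, $\theta=\ell$, so we are always in the critical regime. For large $k$, the matrix $B$ is a principal submatrix of $A$, and for every density
\[
\log\sigma_j(A)\sim(n/k)^{1/D}\log\sigma_{\lceil jk/n\rceil}(B)\qquad\text{as }k\to\infty,\ n\ge k.
\]
In particular, doubling the sample size multiplies the logarithm of the median eigenvalue by $2^{1/D}+o(1)$.
\end{example}

\section{Conclusion and future work}
\label{sec:future}
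We have found the exponential decay profile of the kernel matrices \eqref{eq:kernel} throughout the range $n\ell^D\to\infty$, for arbitrary densities. We have also shown that one subsample, of size independent of $n$, recovers it. Three limitations remain.

First, our proof gives no explicit value for $k_0$. Theorem~\ref{thm:equiv} is quantitative, but the subadditivity argument in Proposition~\ref{prop:fredholm} is not. For polynomials, limits like $J(h)$ are Monge--Amp\`ere energies \cite{bermanboucksom}. A similar description here might give a rate of convergence, and would turn \eqref{eq:variational} into a several-variable counterpart of the constrained problem of \cite{rakhmanov}.

Second, we estimate the logarithms of the eigenvalues, and we omit a small fraction of the indices at each end. In particular, we do not determine the smallest eigenvalue, which is sensitive to unusually close pairs of points.

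Finally, the last example shows that the dimension appears as a scaling exponent of the spectrum, in the spirit of the application to intrinsic dimension proposed in \cite{lepilov}. Theorem~\ref{thm:equiv} already applies to data on an analytically parametrized patch of a manifold, by pulling back the kernel. We expect the scaling law to hold there with the intrinsic dimension in place of $D$, but we have not proved this.

\end{document}
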